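# Overfitting at Any Temperature via Lévy Ratchets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant law of heavy-tailed gradient dynamics can be studied by comparing it with a Gibbs posterior, whose generalisation error is controlled by its temperature alone. We show that the heavy-tailed law does not inherit this property. Under any symmetric integrable Lévy noise with jumps, and at any noise level, it can memorise the sample for a bounded loss with bounded gradient and Hessian. For $\alpha$-stable noise with $1<\alpha<2$, we identify what replaces the inverse temperature. With weight decay $\lambda$ and $m$ examples, the best constant in a dimension-free bound of order $1/m$ is $\lambda^{-\alpha/2+o(1)}$.

## 1 Introduction

A guarantee for a training algorithm is most informative when it shows which parameters prevent overfitting. Consider a learning problem $(\mathcal H,\mathcal Z,\ell)$ with $\mathcal H=\mathbb R^d$ and a loss in $[0,1]$. Given an i.i.d. sample $\mathcal S=(z_1,\dots,z_m)$ from a distribution $\mathcal D$, the population and empirical risks are $R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\ell(h,z)$ and $\hat R_{\mathcal S}(h)=\frac1m\sum_i\ell(h,z_i)$. We study the invariant law $\rho_{\mathcal S}$ of

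$$
\mathrm dh_t=-\big(\nabla\hat R_{\mathcal S}(h_t)+\lambda h_t\big)\,\mathrm dt+\mathrm dN_t, \tag{1}
$$

where $\lambda\in(0,1]$ is the weight decay and $N$ is a Lévy process. The main case is $N=\sigma L^\alpha$, with $L^\alpha$ rotationally invariant and $\alpha$-stable. Stable noise is a common model for heavy tails in stochastic gradient descent (Şimşekli et al., 2019). The expected generalisation error is

$$
\mathrm{gen}:=\mathbb E_{\mathcal S}\,\mathbb E_{h\sim\rho_{\mathcal S}}\big[R_{\mathcal D}(h)-\hat R_{\mathcal S}(h)\big].
$$

When $\alpha=2$, the noise is Brownian and $\rho_{\mathcal S}$ is the Gibbs posterior at inverse temperature $\sigma^{-2}$. It satisfies

$$
\mathrm{gen}\le \frac{1}{2\sigma^2m} \tag{2}
$$

for every dimension, every weight decay and every loss in $[0,1]$ (see Xu and Raginsky, 2017). Harel et al. (2025) showed that the temperature also controls Langevin dynamics at all finite times.

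When $\alpha<2$, there is no formula for $\rho_{\mathcal S}$. Viallard et al. (2024, Section 5.2) handle this case with a PAC-Bayes bound interpolating between a Wasserstein distance and a Kullback–Leibler (KL) divergence. They take the Gibbs posterior as the intermediate distribution. Their bound is therefore the Gibbs bound with an extra transport term, which vanishes as $\alpha\uparrow2$ by a result of Deng et al. (2023). The rate of this convergence for a fixed drift has since been studied further (Liu et al., 2026; Wu and Zhao, 2026).

The two terms are of different natures. The KL term is controlled by the temperature, whereas the transport term depends on the dimension and on the confinement. Is this dependence caused by the proof? In other words, *does the heavy-tailed posterior have a temperature, in the sense of (2), at least for smooth losses and for $\alpha$ close to $2$?*

**Contributions.** We answer this question negatively and quantify the failure.

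First, any jump component allows complete memorisation once the weight decay is small enough. The training risk is then close to $0$ and the population risk is close to $1$. The jumps may be small and rare, and adding Brownian noise does not help.

Second, for stable noise we prove $\mathrm{gen}\le C\lambda^{-\alpha/2}/m$ with $C$ independent of the dimension, and we prove that the exponent $\alpha/2$ is optimal. As $\alpha\uparrow2$ this exponent tends to $1$, whereas (2) does not depend on $\lambda$. To our knowledge, no earlier result determines this dependence for non-convex losses.

**Outline.** Section 2 fixes the setting and Section 3 states three tools. Section 4 contains the main results. Section 5 draws consequences for PAC-Bayes bounds and privacy. Standard facts are collected in Appendix A, and all proofs are in Appendix B.

## 2 Notation and Background

**Admissible losses.** A potential $V:\mathbb R^d\to\mathbb R$ is *regular* if it is $C^2$ with $\|\nabla V\|\le1$ and $\|\nabla^2V\|_{\mathrm{op}}\le1$. A measurable loss is *admissible* if it takes values in $[0,1]$ and each $\ell(\cdot,z)$ is regular. We write $\mu(f)=\int f\,\mathrm d\mu$ and $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$.

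**Lévy noise.** We normalise the stable process by $\mathbb Ee^{i\langle k,L^\alpha_t\rangle}=e^{-t\|k\|^\alpha}$. Unless stated otherwise, $\alpha\in(1,2)$ and $\sigma>0$ are fixed. We also consider general symmetric real Lévy processes with a finite first moment. In both cases the noise has generator

$$
\mathcal Ag(h)=\varsigma\Delta g(h)+\int\big[g(h+y)-g(h)-\langle y,\nabla g(h)\rangle\big]\,\nu(\mathrm dy),
$$

where $\varsigma\ge0$ and $\nu$ is the Lévy measure. We set

$$
\omega(r):=\frac{\varsigma}{r}+\int\min\Big(\frac{\|y\|^2}{r},\|y\|\Big)\,\nu(\mathrm dy).
$$

By dominated convergence, $\omega(r)\to0$ as $r\to\infty$. For stable noise in a given dimension, $\omega(r)=Cr^{1-\alpha}$.

**Invariant laws.** The *dynamics with potential $V$* is (1) with $V$ in place of $\hat R_{\mathcal S}$. Its generator is $\mathcal L=\mathcal A-\langle\nabla V+\lambda h,\nabla\rangle$. For regular $V$, invariant laws exist and have a finite first moment (Appendix A). For stable noise the invariant law is unique, and we denote it by $\rho_V$.

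**Effective inverse temperature.** For $N=\sigma L^\alpha$, define

$$
\beta_\alpha(\lambda):=\sup\ m\cdot\mathrm{gen},
$$

where the supremum runs over $m$, $d$, admissible losses and data distributions. By (2), $\beta_2(\lambda)\le1/(2\sigma^2)$ for all $\lambda$.

Constants $c,C>0$ may change from line to line. They may depend on the noise, but never on $\lambda$ or $m$. Any dependence on $d$ is indicated.

## 3 Three Elementary Tools

The first lemma builds a small periodic potential that moves a particle at a prescribed velocity $v$ against a constant force $-q$.

**Lemma 3.1 (ratchet).** *Consider a symmetric integrable real Lévy noise with $\nu\ne0$. There is $c\in(0,1]$ such that the following holds for every $\varepsilon\in(0,1]$, with $v_0=c\varepsilon^3$. There are smooth functions $\psi,\chi$ of $(x;q,v)\in\mathbb R\times[-v_0,v_0]^2$, periodic in $x$, such that*

$$
|\psi|,\ |\partial_x\psi|,\ |\partial_x^2\psi|\le\varepsilon,\qquad |\chi|,\ |\partial_x\chi|\le\tfrac12,
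$$

$$
\mathcal A\chi-(\partial_x\psi+q)(1+\partial_x\chi)=v. \tag{3}
$$

The second lemma turns information on velocities into information on invariant laws.

**Lemma 3.2 (balance).** *Let $V$ be regular and let $\mu$ be an invariant law. Let $\Phi$ be $C^2$ with bounded Hessian and $\|\nabla\Phi\|\le A$. Let $W\in C^2(\mathbb R)$, and assume that $w=W'$ satisfies $|w|\le1$ and $|w'|\le A/r$. Then*

$$
\big|\mathcal L(W\circ\Phi)-w(\Phi)\mathcal L\Phi\big|\le C_A\,\omega(r)
\qquad\text{and}\qquad
\big|\mu\big(w(\Phi)\mathcal L\Phi\big)\big|\le C_A\,\omega(r).
$$

The third lemma bounds the effect of a small extra force. It uses the representation $L^\alpha_t=\sqrt2B_{T_t}$, where $B$ is a Brownian motion and $T$ is an independent subordinator.

**Lemma 3.3 (cost of a force).** *Let $b:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $\langle b(x)-b(y),x-y\rangle\le M\|x-y\|^2$ for some $M\in\mathbb R$. Let $X$ and $Y$ start from the same point and solve*

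$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma\,\mathrm dL^\alpha_t,\qquad
\mathrm dY_t=(b(Y_t)+\gamma_t)\,\mathrm dt+\sigma\,\mathrm dL^\alpha_t.
$$

*Assume that $\|\gamma_t\|\le\eta$, and that $\gamma$ is càdlàg and adapted to a rotationally invariant stable process whose first $n$ coordinates are $L^\alpha$. Put $\mathcal K_t=\mathrm{KL}(\mathrm{Law}(Y_t|T)\,\|\,\mathrm{Law}(X_t|T))$. Then, for $1\le p<\infty$,*

$$
\|\mathcal K_t\|_{L^p}\le\frac{\eta^2\|T_1^{-1}\|_{L^p}}{4\sigma^2}\,J(t)^2,\qquad
J(t):=\int_0^te^{Ms}\Big(\int_0^se^{\alpha Mr}\mathrm dr\Big)^{-1/\alpha}\mathrm ds. \tag{4}
$$

*If $M=1$ and $t$ is an integer, then also $\|\mathcal K_t\|_{L^p}\le C_p\,\eta^2t$, with $C_p$ independent of $n$.*

**Analysis of the lemmas.** Equation (3) says that the corrected position $x+\chi$ has drift exactly $v$. With $q=0$, a bounded potential thus transports the particle over unbounded distances. This is impossible under Brownian noise. The effect is known in physics as a *Lévy ratchet* (Dybiec et al., 2008; del-Castillo-Negrete et al., 2008), and correctors such as $\chi$ are standard in periodic homogenisation (see Franke, 2007). We choose the corrector first and solve for the potential, which gives exact control of the velocity.

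Lemma 3.3 adapts the method of coupling by change of measure conditionally on a subordinator (Wang and Wang, 2014). The gradual shift in its proof is also familiar from privacy amplification by iteration (Feldman et al., 2018).

## 4 Generalisation of Invariant Laws with Jumps

### 4.1 A First Example: Memorisation at Any Noise Level

**Theorem 4.1.** *Fix a symmetric integrable real Lévy process with $\nu\neq0$. In each dimension, let $N$ be any Lévy process whose coordinates all have this law. For all $m\ge1$ and $\epsilon\in(0,1)$, there are $d$ and $\lambda_0>0$ with the following property.*

*For every $\lambda\le\lambda_0$, there are an admissible loss on $\mathbb R^d$ and a distribution $\mathcal D$ such that, with probability at least $1-\epsilon$ over $\mathcal S$, every invariant law $\rho_{\mathcal S}$ of (1) satisfies*

$$
\mathbb E_{h\sim\rho_{\mathcal S}}\hat R_{\mathcal S}(h)\le\epsilon
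\qquad\text{and}\qquad
\mathbb E_{h\sim\rho_{\mathcal S}}R_{\mathcal D}(h)\ge1-\epsilon.
$$

*For stable noise, one can take $\lambda_0=c_\epsilon\,m^{-3\alpha/(\alpha-1)}$.*

The theorem covers rotationally invariant stable noise, stable noise with independent coordinates, and their sums with Brownian motion. Together with (2), it gives a characterisation. Among non-zero Lévy noises with i.i.d. symmetric integrable coordinates, only Brownian motion admits a bound that vanishes with $m$ uniformly in $d$ and $\lambda$.

**Comparison with literature.** Our losses have bounded derivatives of all orders, so the regularised risks satisfy the assumptions of Viallard et al. (2024). There is no contradiction with their bound, whose constant depends on the confinement. Theorem 4.1 shows that some such dependence is necessary for every $\alpha<2$, whatever the proof technique. It also shows that the guarantee of Harel et al. (2025) does not extend to noise with jumps.

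### 4.2 The Effective Inverse Temperature of Stable Noise

From now on, $N=\sigma L^\alpha$ with $1<\alpha<2$.

**Theorem 4.2.** *There is $C=C(\alpha,\sigma)$ such that, in every dimension, for all $\lambda\in(0,1]$ and all regular $V,V'$,*

$$
\mathrm{TV}(\rho_V,\rho_{V'})\le C\lambda^{-\alpha/2}\,\sup_h\|\nabla V(h)-\nabla V'(h)\|.
$$

*Consequently, $|\mathrm{gen}|\le2C\lambda^{-\alpha/2}/m$ for every admissible loss and every $\mathcal D$.*

The next theorem shows that this exponent is approached geometrically fast as the dimension grows. Set

$$
\vartheta:=\frac{4-\alpha}{2+\alpha}\in(0,1),\qquad
\Lambda_d(\lambda):=\frac{\lambda^{-\frac\alpha2+(1-\frac\alpha2)\vartheta^{d-1}}}{(\ln\frac1\lambda)^{(d-1)/2}}.
$$

**Theorem 4.3.** *For every $d\ge1$ there are $c_d,\lambda_d>0$ such that, for each $\lambda\le\lambda_d$, some admissible loss on $\mathbb R^d$ has the following two properties.*

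1. *For every $m\ge C\lambda^{-\alpha}$, there is a distribution $\mathcal D$ on two points with $\mathrm{gen}\ge c_d\Lambda_d(\lambda)/m$.*
2. *For every $m\ge1$, there are samples $\mathcal S,\mathcal S'$ differing in one example with $\mathrm{TV}(\rho_{\mathcal S},\rho_{\mathcal S'})\ge c_d\min(1,\Lambda_d(\lambda)/m)$.*

Letting $\lambda\to0$ and then $d\to\infty$ in these two theorems gives our main conclusion.

**Corollary 4.4.** *For all $\alpha\in(1,2)$ and $\sigma>0$,*

$$
\lim_{\lambda\to0}\frac{\ln\beta_\alpha(\lambda)}{\ln(1/\lambda)}=\frac\alpha2 .
$$

**Analysis of the bounds.** The exponent can be understood as follows. Two trajectories driven by the same noise stay within distance of order $1/\lambda$. A jump large enough to erase this difference arrives after a time of order $\lambda^{-\alpha}$. Until then, the evidence about one example accumulates like the square root of time.

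A single ratchet that cancels the weight decay already gives $\Lambda_1(\lambda)=\lambda^{1-\alpha}$, so (2) fails even on the real line. However, a single ratchet accumulates the heavy-tailed noise along with the signal. To approach $\lambda^{-\alpha/2}$, we chain ratchets at increasing scales, each driven by a clipped reading of the previous one. In a gradient system, each stage also pushes back on the stage it reads. Lemma 3.3 controls this reaction.

**Comparison with literature.** Raj et al. (2023) obtain time-uniform bounds through Wasserstein stability, with constants depending on the dimension. Dupuis and Şimşekli (2024) obtain high-probability bounds with a better dependence on the dimension. Their main bounds grow with the time horizon, and in the pure-jump case they require an assumption on the density of the process. Theorem 4.2 holds at stationarity, is dimension-free, and only makes assumptions on the loss. It does require bounded gradients, which those works do not.

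## 5 Connections with PAC-Bayes and Privacy

### 5.1 A PAC-Bayes Bound Without the Transport Term

Let $\pi_\alpha$ be the invariant law for $V=0$, which is a data-free prior. For $\alpha=2$ we have $\mathrm{KL}(\rho_{\mathcal S}\|\pi_2)\le\sigma^{-2}$. As a by-product of our tools, we obtain the corresponding rate for $\alpha<2$.

**Corollary 5.1.** *For every admissible loss and every sample,*

$$
\mathrm{KL}(\rho_{\mathcal S}\|\pi_\alpha)\le K_\lambda:=\frac{3\lambda^{2/\alpha-2}}{\sigma^2(\alpha-1)^2}.
$$

*Hence, for $m\ge8$, with probability at least $1-\delta$ over $\mathcal S$,*

$$
\mathbb E_{h\sim\rho_{\mathcal S}}\big|R_{\mathcal D}(h)-\hat R_{\mathcal S}(h)\big|\le\sqrt{\frac{K_\lambda+\ln(2\sqrt m/\delta)}{2m}} .
$$

*Conversely, for small $\lambda$ and $d\ge1+\lambda^{2/\alpha-2}$, some admissible loss gives $\mathrm{KL}(\rho_{\mathcal S}\|\pi_\alpha)\ge c\lambda^{2/\alpha-2}$.*

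For admissible losses, the transport term of Viallard et al. (2024) and its factor $d\ln d$ can thus be avoided by using a heavy-tailed prior. The dependence on the weight decay then appears in the KL term.

### 5.2 Differential Privacy

Releasing one draw from $\rho_{\mathcal S}$ is $(0,\delta)$-differentially private exactly when neighbouring samples give laws within total variation $\delta$. Şimşekli et al. (2024) prove such guarantees for discrete heavy-tailed dynamics, with dimension-dependent constants. Dupuis et al. (2025) prove Rényi guarantees, which are time-uniform when a fractional Poincaré inequality is assumed. For admissible losses, Theorems 4.2 and 4.3 determine the best dimension-free value at every sample size:

$$
\delta=\lambda^{o(1)}\min\big(1,\lambda^{-\alpha/2}/m\big)\qquad\text{as }\lambda\to0.
$$

## 6 Conclusion

For a fixed problem, the heavy-tailed posterior approaches the Gibbs posterior as $\alpha\uparrow2$. Their worst-case guarantees nevertheless differ: the noise level suffices in the Brownian case, while stable noise has effective inverse temperature $\lambda^{-\alpha/2+o(1)}$.

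We have not removed the $o(1)$, nor found the exact exponent in a fixed dimension. The weight decay at which complete memorisation becomes possible is polynomial in $1/m$ by Theorems 4.1 and 4.2, but its exponent remains open. Our lower bounds use designed losses and make no claim about typical ones.

## A Supplementary Background on Lévy Processes

**Subordination.** In $\mathbb R^n$, the Lévy measure of $\sigma L^\alpha$ is a constant multiple of $\|y\|^{-n-\alpha}\mathrm dy$. The subordinator satisfies $\mathbb Ee^{-rT_t}=e^{-tr^{\alpha/2}}$, and its law does not depend on $n$. For deterministic $f\ge0$,

$$
\int f\,\mathrm dT\ \overset{\text{law}}{=}\ \Big(\int f^{\alpha/2}\,\mathrm ds\Big)^{2/\alpha}T_1. \tag{5}
$$

We have $\mathbb ET_1^p<\infty$ for all real $p<\alpha/2$, and $\mathbb ET_1^{-1}=\Gamma(1+2/\alpha)\le2$. The largest jump $\Delta_t$ of $T$ on $[0,t]$ satisfies $\mathbb P(\Delta_t\le r)=\exp(-ctr^{-\alpha/2})$. Hence $\mathbb E\Delta_t^{-1/2}=Ct^{-1/\alpha}$.

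**Invariant laws.** For regular $V$ and integrable noise, variation of constants gives

$$
\Big\|h_t-e^{-\lambda t}h_0-\int_0^te^{-\lambda(t-s)}\mathrm dN_s\Big\|\le\frac1\lambda. \tag{6}
$$

The stochastic integral is bounded in $L^1$, uniformly in $t$. The process is Feller, so an invariant law exists by the Krylov–Bogoliubov argument. If $h_0$ has an invariant law, (6) gives

$$
\mathbb E\min(\|h_0\|,r)\le\mathbb E\min(e^{-\lambda t}\|h_0\|,r)+C_\lambda.
$$

Letting $t\to\infty$ and then $r\to\infty$ shows that this law has a finite first moment.

**Dynkin's formula.** Let $g$ be $C^2$ with bounded first and second derivatives. Then $M_t=g(h_t)-g(h_0)-\int_0^t\mathcal Lg(h_s)\,\mathrm ds$ is a martingale. In particular, $\mu(\mathcal Lg)=0$ for every invariant $\mu$.

For stable noise, split the jumps at $\|y\|=t^{1/\alpha}$. Bounding the small jumps in $L^2$ and the large jumps in $L^1$ gives

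$$
\mathbb E|M_t|\le C_n\|\nabla g\|_\infty\,t^{1/\alpha}. \tag{7}
$$

## B Postponed Proofs

We fix a smooth non-increasing function $\varphi$ with $\varphi=1$ on $(-\infty,1]$ and $\varphi=0$ on $[2,\infty)$.

### B.1 Proof of Lemma 3.1

**Step 1: finding a frequency.** Let $\Theta(k)=\varsigma k^2+\int(1-\cos ky)\,\nu(\mathrm dy)$, so that $\mathcal A\cos kx=-\Theta(k)\cos kx$. Since $\nu\ne0$, there is $k>0$ with

$$
\Xi:=\Theta(k)-\tfrac14\Theta(2k)=\tfrac12\int(1-\cos ky)^2\,\nu(\mathrm dy)>0.
$$

For stable noise we take $k=1$, which gives $\Xi=\sigma^\alpha(1-2^{\alpha-2})$.

**Step 2: choosing the corrector.** For $|s|\le1$ and small $\kappa>0$, put

$$
\chi_s(x)=\frac\kappa k(\cos kx-s\cos2kx).
$$

Then $|\chi_s|,|\chi_s'|\le\frac12$. Write $\langle\cdot\rangle$ for the average over a period, and define

$$
\mathsf a(s)=\Big\langle\frac1{1+\chi_s'}\Big\rangle,\qquad
\mathsf r(s)=\Big\langle\frac{\mathcal A\chi_s}{1+\chi_s'}\Big\rangle .
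$$

We have $\langle\mathcal A\chi_s\rangle=\langle\chi_s'\mathcal A\chi_s\rangle=0$. In the expansion of $\langle(\chi_s')^2\mathcal A\chi_s\rangle$, only two averages are non-zero:

$$
\langle\cos kx\,\sin kx\,\sin2kx\rangle=\tfrac14,\qquad \langle\cos2kx\,\sin^2kx\rangle=-\tfrac14 .
$$

They give $\langle(\chi_s')^2\mathcal A\chi_s\rangle=\kappa^3\Xi s/k$. Since $\frac1{1+y}=1-y+y^2-\frac{y^3}{1+y}$, we obtain

$$
\mathsf r(s)=\kappa^3\Xi s/k+O(\kappa^4)\quad\text{in }C^1([-1,1]).
$$

Moreover $\mathsf r(0)=0$, because $\cos kx/(1-\kappa\sin kx)$ is the derivative of a periodic function.

The functions $\mathsf a$ and $\mathsf a'$ are bounded uniformly in $\kappa$. Take $\kappa$ small and $|q|,|v|\le c\kappa^3$ with $c$ small. Then $s\mapsto\mathsf r(s)-v\mathsf a(s)$ has derivative at least $\kappa^3\Xi/(2k)$ on $[-1,1]$, and its value at $0$ is at most $2|v|$ in absolute value. The equation

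$$
\mathsf r(s)-v\,\mathsf a(s)=q
$$

therefore has a unique solution $s(q,v)\in(-1,1)$. It is smooth by the implicit function theorem. We set $\chi=\chi_{s(q,v)}$.

**Step 3: deriving the potential.** Let $D=(v-\mathcal A\chi)/(1+\partial_x\chi)$. Then $\langle D\rangle=-q$, so $\psi=-\int_0^x(D+q)$ is periodic and satisfies (3). Both $D-v$ and $\partial_xD$ are $O(\kappa)$. Hence $\partial_x\psi=\langle D\rangle-D$, $\partial^2_x\psi$ and $\psi$ are $O(\kappa)$. Taking $\kappa$ to be a small multiple of $\varepsilon$ concludes the proof. ∎

### B.2 Proof of Lemma 3.2

Write $\delta_y=\Phi(h+y)-\Phi(h)$. The first-order terms cancel, which leaves

$$
\mathcal L(W\circ\Phi)-w(\Phi)\mathcal L\Phi=\varsigma w'(\Phi)\|\nabla\Phi\|^2+\int\big[W(\Phi+\delta_y)-W(\Phi)-w(\Phi)\delta_y\big]\,\nu(\mathrm dy).
$$

The integrand is at most $\min(A\delta_y^2/(2r),2|\delta_y|)$ in absolute value, and $|\delta_y|\le A\|y\|$. This proves the first bound. The second follows from $\mu(\mathcal L(W\circ\Phi))=0$. ∎

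### B.3 Proof of Lemma 3.3

**Step 1: discretising.** Split $[0,t]$ into $I$ steps of length $\epsilon=t/I$. The map $F(x)=x+\epsilon b(x)$ is $\varrho$-Lipschitz, where $\varrho^2=1+2\epsilon M+\epsilon^2\mathrm{Lip}(b)^2$. The Euler scheme for $Y$ is

$$
\bar Y_{k+1}=F(\bar Y_k)+\epsilon\gamma_{k\epsilon}+G_k,\qquad G_k=\sigma\big(L^\alpha_{(k+1)\epsilon}-L^\alpha_{k\epsilon}\big).
$$

Given $T$ and the past, $G_k$ has law $\mathcal N(0,\tau_k\mathrm{Id})$, where $\tau_k=2\sigma^2(T_{(k+1)\epsilon}-T_{k\epsilon})>0$.

**Step 2: moving the force into the noise.** Put $r_k=\varrho^{I-1-k}$ and $Q_k=\sum_{j=k}^{I-1}r_j^2\tau_j$, with $Q_I=0$. Starting from $Z_0=\bar Y_0$, define

$$
E_k=F(\bar Y_k)+\epsilon\gamma_{k\epsilon}-F(Z_k),\qquad
\xi_k=\frac{r_k^2\tau_k}{Q_k}E_k,\qquad
Z_{k+1}=F(Z_k)+G_k+\xi_k .
$$

Then $\bar Y_{k+1}-Z_{k+1}=(Q_{k+1}/Q_k)E_k$, so $Z_I=\bar Y_I$. Also $\|E_k\|\le\varrho\|\bar Y_k-Z_k\|+\epsilon\eta$. By induction,

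$$
\frac{r_k\|E_k\|}{Q_k}\le\epsilon\eta\sum_{j\le k}\frac{r_j}{Q_j}.
$$

Minkowski's inequality with weights $r_k^2\tau_k$ now yields

$$
\Big(\sum_k\frac{\|\xi_k\|^2}{\tau_k}\Big)^{1/2}\le\epsilon\eta\sum_jr_jQ_j^{-1/2}=:\Upsilon .
$$

The variable $Z_I$ is the Euler scheme for $X$ driven by $(G_k+\xi_k)$ instead of $(G_k)$. Given $T$, each $\xi_k$ is determined by the past. By the chain rule, convexity and data processing, the conditional KL divergence between the two Euler schemes at step $I$ is at most $\Upsilon^2/2$.

**Step 3: passing to the limit.** By (5), $Q_j$ has the law of $2\sigma^2(\epsilon\sum_{k\ge j}r_k^\alpha)^{2/\alpha}T_1$. The triangle inequality in $L^{2p}$ gives

$$
\|\Upsilon^2/2\|_{L^p}\le\frac{\eta^2\|T_1^{-1}\|_{L^p}}{4\sigma^2}\Big[\epsilon\sum_jr_j\Big(\epsilon\sum_{k\ge j}r_k^\alpha\Big)^{-1/\alpha}\Big]^2 .
$$

The bracket tends to $J(t)$, since $s^{-1/\alpha}$ is integrable at $0$. Both Euler schemes converge almost surely by Grönwall's lemma, as $b$ is Lipschitz and the paths are càdlàg. Lower semicontinuity of KL and Fatou's lemma prove (4).

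For integer $t$, apply Step 2 on each unit interval in turn. This is possible because $Z=\bar Y$ at the end of each interval. The $t$ costs add up, which proves the last claim. ∎

### B.4 Proof of Theorem 4.1

We prove the statement with $4\epsilon$ in place of $\epsilon$, for $\epsilon<1/4$.

**Step 1: defining the problem.** Let $\mathcal D$ be uniform on $\{1,\dots,d\}$, with $d=\lceil m^2/\epsilon\rceil$. Apply Lemma 3.1 with $\varepsilon=\epsilon/m$, and evaluate $\psi,\chi$ at $(q,v)=(0,v_0)$. With $r=v_0/(21\lambda)$, set

$$
\ell(h,z)=\epsilon+m\,\psi(h_z)+(1-2\epsilon)\,\varphi(h_z/r).
$$

This loss is admissible once $r$ exceeds an absolute constant, which we take to be at least $1$. It is at least $1-2\epsilon$ when $h_z\le r$, and at most $2\epsilon$ when $h_z\ge2r$.

With probability at least $1-\epsilon$, the $m$ examples are distinct. We work on this event. Each coordinate of (1) solves an autonomous equation, so each marginal $\mu$ of $\rho_{\mathcal S}$ is invariant for the corresponding equation.

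**Step 2: unseen coordinates.** Their drift is $-\lambda x$. Lemma 3.2 with $\Phi(x)=x$ and $w(t)=1-\varphi(2t/r)$ gives $\lambda r\,\mu(x\ge r)\le C\omega(r)$. Thus

$$
\mu(x\ge r)\le C\omega(r)/v_0 .
$$

**Step 3: seen coordinates.** Their drift is at least $-\psi'(x)-\lambda x$, because $\varphi'\le0$. For $\Phi=x+\chi$, equation (3) gives

$$
\mathcal L\Phi\ge v_0-\lambda x(1+\chi').
$$

Take $w(t)=\varphi(t/(3r))$. Where $w(\Phi)\ne0$ we have $x\le7r$, and so $\mathcal L\Phi\ge v_0/2$. Moreover $w(\Phi)=1$ when $x\le2r$. Lemma 3.2 gives

$$
\mu(x\le2r)\le C\omega(r)/v_0 . \tag{8}
$$

**Step 4: concluding.** For small $\lambda$, both probabilities are at most $\epsilon$. The averaged empirical risk is then at most $3\epsilon$. The averaged population risk is at least $(1-m/d)(1-\epsilon)(1-2\epsilon)\ge1-4\epsilon$.

For stable noise, $\omega(r)/v_0=C\lambda^{\alpha-1}v_0^{-\alpha}$ and $v_0=c(\epsilon/m)^3$. This gives the stated $\lambda_0$. ∎

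### B.5 Proof of Theorem 4.2

Let $P_t,P_t'$ be the semigroups for $V,V'$, and let $\eta=\sup\|\nabla V-\nabla V'\|$. For bounded measurable $u$, put

$$
[u]=\sup\{|u(x)-u(y)|:\|x-y\|\le2/\lambda\}.
$$

Cutting a segment into pieces shows that $|u(x)-u(y)|\le[u](1+\lambda\|x-y\|)$. All constants in this proof are independent of $d$.

**Step 1: forgetting the starting point.** Two solutions with the same noise that start within distance $2/\lambda$ remain within that distance, by (6). Condition on $T$. At the time of its largest jump in $[0,t]$, the noise adds an independent $\mathcal N(0,2\sigma^2\Delta_t\mathrm{Id})$ vector. From then on, the two conditional laws are within total variation $1/(\lambda\sigma\sqrt{\Delta_t})$. Averaging over $T$ gives, for $0\le f\le1$,

$$
[P_tf]\le C\lambda^{-1}t^{-1/\alpha}. \tag{9}
$$

In particular, the invariant law is unique and $P_tf\to\rho_V(f)$ pointwise.

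**Step 2: comparing the semigroups.** We claim that, for every integer $t\ge1$,

$$
\|P_t'u-P_tu\|_\infty\le C\,[u]\,\eta\sqrt t. \tag{10}
$$

Let $X,Y$ follow the dynamics for $V,V'$ from the same point. By (6), $X_t$ is within distance $1/\lambda$ of a vector $G$ which, given $T$, is Gaussian with covariance $\tau\,\mathrm{Id}$. Here $\tau=2\sigma^2\int_0^te^{-2\lambda(t-s)}\mathrm dT_s$.

The function $\tilde u(x)=\inf_y\{u(y)+\lambda[u]\|x-y\|\}$ is $\lambda[u]$-Lipschitz and satisfies $|u-\tilde u|\le[u]$. Hence $|u(X_t)-\tilde u(G)|\le2[u]$. Apply Gaussian concentration to $\tilde u(G)$ and Hoeffding's lemma to the difference. Given $T$, the variable $u(X_t)$ is then sub-Gaussian with parameter $[u](2+\lambda\sqrt\tau)$. The Donsker–Varadhan formula gives

$$
\big|\mathbb E[u(Y_t)|T]-\mathbb E[u(X_t)|T]\big|\le[u]\,(2+\lambda\sqrt\tau)\sqrt{2\mathcal K_t}.
$$

By (5) and $\lambda\le1$, the variable $\lambda\sqrt\tau$ is stochastically dominated by $\sigma\sqrt{2T_1}$, which lies in $L^p$ for $1<p<\alpha$. Hölder's inequality and Lemma 3.3 with $M=1$ prove (10).

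**Step 3: summing over time scales.** Let $t_j=2^j\lceil\lambda^{-\alpha}\rceil$ and $0\le f\le1$. By invariance of $\rho_{V'}$ and Step 1, we have the telescoping identity

$$
\rho_{V'}(f)-\rho_V(f)=\rho_{V'}\big((P'_{t_0}-P_{t_0})f\big)+\sum_{j\ge0}\rho_{V'}\big((P'_{t_j}-P_{t_j})P_{t_j}f\big).
$$

By (9) and (10), its absolute value is at most

$$
C\eta\Big(\sqrt{t_0}+\lambda^{-1}\sum_{j\ge0}t_j^{1/2-1/\alpha}\Big)\le C\eta\lambda^{-\alpha/2}.
$$

The series converges because $\alpha<2$.

Replacing one example changes $\nabla\hat R_{\mathcal S}$ by at most $2/m$. For losses in $[0,1]$, exchanging a training example with a test example bounds $|\mathrm{gen}|$ by the largest total variation between neighbouring samples (Bousquet and Elisseeff, 2002). This proves the second claim. ∎

### B.6 Proof of Theorem 4.3

In this proof, constants may depend on $d$, and $\lambda$ is sufficiently small. All estimates are uniform in the parameters $u$ and $o_j$ introduced below.

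**Step 1: building a chain of ratchets.** Apply Lemma 3.1 with $\varepsilon=1/(8d)$. Define scales by $a_d=v_0/(2\lambda)$ and $a_{j-1}=a_j^{\vartheta}$. They all tend to infinity as $\lambda\to0$. For $2\le j\le d$, put

$$
g_j=\frac{a_{j-1}}{a_j\sqrt{\ln a_{j-1}}},\qquad
\zeta_j=\Big(\frac{a_{j-1}}{a_j}\Big)^{\alpha/2}\sqrt{\ln a_{j-1}} .
$$

Both tend to $0$. The choice of $\vartheta$ gives

$$
g_j\zeta_j=a_j^{1-\alpha},\qquad
\zeta_j=a_{j-1}^{-(\alpha-1)\alpha/(4-\alpha)}\sqrt{\ln a_{j-1}}\ \ge\ a_{j-1}^{1-\alpha}\ln a_{j-1}, \tag{11}
$$

where the inequality uses $\alpha<4-\alpha$.

Let $\mathrm{sg}(t)=\varphi(-t)-\varphi(t)$. This function is odd and non-decreasing, vanishes on $[-1,1]$, and equals $1$ on $[2,\infty)$. The *output* of stage $j$ is

$$
f_j(h)=\mathrm{sg}(8h_j/a_j).
$$

Fix a smooth odd function $\mathrm{cl}$ that equals $t$ on $[0,\frac12]$, is constant on $[2,\infty)$, and satisfies $0\le\mathrm{cl}(t)\le\min(t,1)$ for $t\ge0$. Set $q(x)=v_0\,\mathrm{cl}(\lambda x/v_0)$, so that $q(x)=\lambda x$ for $|x|\le a_d$.

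Given $|u|\le v_0/8$ and offsets $o_j\in[-1,1]$, define the *inputs* and the velocities by

$$
I_1=u,\qquad I_j=g_j(f_{j-1}-o_j)\quad(j\ge2),\qquad v_j=I_j-\frac{v_0}2\,\mathrm{sg}(h_j/a_j).
$$

Then $|I_j|\le v_0/8$ and $|v_j|\le v_0$. For $n\le d$, *system $n$* is the dynamics on $\mathbb R^n$ with potential

$$
V^n_u(h)=\sum_{j=1}^n\psi\big(h_j;\,q(h_j),\,v_j(h)\big).
$$

The functions $q(h_j)$ and $v_j(h)$ vary slowly. Their first and second derivatives are $O(1/a_j)$, because $\lambda\le1/a_j$ and $g_j/a_{j-1}\le1/a_j$. Their derivatives in any variable $h_i$ vanish when $|h_i|\ge4a_d$. It follows that $|V_u^n|\le\frac18$, and that the gradient and Hessian of $V^n_u$ have norm at most $\frac14$.

Let $\mu_u^n$ be the invariant law of system $n$, and put $F_n(u)=\mu^n_u(f_n)$. The function $F_n$ does not depend on $o_{n+1},\dots,o_d$.

**Step 2: finding the effective drift.** Let $\Phi_j(h)=h_j+\chi(h_j;q(h_j),v_j(h))$. Then $|\Phi_j-h_j|\le\frac12$, and the first two derivatives of $\Phi_j$ are $O(1)$. We claim that, in every system $n\ge j$,

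$$
\mathcal L\Phi_j=I_j-\Psi_j+O(1/a_j),\qquad
\Psi_j:=\frac{v_0}2\mathrm{sg}(h_j/a_j)+(1+\partial_x\chi)\big(\lambda h_j-q(h_j)\big). \tag{12}
$$

The drift of coordinate $j$ is $-\partial_x\psi-\lambda h_j+O(1/a_j)$, where the error includes the reaction of stage $j+1$. Differentiating $\Phi_j$ through the slow parameters contributes another $O(1/a_j)$, because $\lambda|h_i|=O(1)$ wherever their derivative in $h_i$ is non-zero.

For the jump part, recall from B.1 that $\chi=\kappa\cos h_j-\kappa\,\tilde s(h)\cos2h_j$, where $\tilde s(h)=s(q(h_j),v_j(h))$. With $e(h)=\cos2h_j$,

$$
\mathcal A(\tilde se)-\tilde s\,\mathcal Ae=e\,\mathcal A\tilde s+\int\big(\tilde s(h+y)-\tilde s(h)\big)\big(e(h+y)-e(h)\big)\,\nu(\mathrm dy).
$$

Both terms are at most $Ca_j^{-1}\int\min(\|y\|^2,\|y\|)\,\nu(\mathrm dy)$ in absolute value. We may thus freeze the slow parameters at a cost $O(1/a_j)$. On functions of one coordinate, $\mathcal A$ acts as the one-dimensional generator, so (3) yields (12).

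The term $\Psi_j$ acts as a wall:

$$
h_j\Psi_j\ge0,\qquad \Psi_j=0\ \text{ if }|h_j|\le a_j,\qquad |\Psi_j|\ge v_0/2\ \text{ if }|h_j|\ge2a_j. \tag{13}
$$

**Step 3: mixing of system $n$.** Write $a=a_n$ and $K=[-7a,7a]^n$. Let $W(t)=\int_0^t\mathrm{sg}(s/(3a))\,\mathrm ds$ and $U=\sum_{j\le n}W(\Phi_j)$. Then $U\ge0$, and $U\le Ca$ on $K$. By (12), (13) and Lemma 3.2,

$$
\mathcal LU\le-\frac{v_0}4\,\mathbf 1_{(h_1,\dots,h_n)\notin K}+Ca^{1-\alpha}.
$$

This holds in system $n$ and, if $n<d$, in system $n+1$. Under the invariant law of either system, we therefore have

$$
\mathbb P\big((h_1,\dots,h_n)\notin K\big)\le Ca^{1-\alpha}. \tag{14}
$$

Let $P_t$ be the semigroup of system $n$. For $y\in K$, Dynkin's formula also gives $\int_0^tP_s(y,K^c)\,\mathrm ds\le C(a+ta^{1-\alpha})$.

The Lévy measure dominates $ca^{-\alpha}$ times the uniform law on $2K$. The noise thus contains an independent compound Poisson part with these jumps. From any point of $K$, such a jump lands in $K$ with probability $2^{-n}$, and is then uniform on $K$.

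Run a copy from $y\in K$ and a stationary copy with the same Poisson clock. Mark each ring independently with probability $2^{-n}$. For a copy in $K$, let the mark decide whether its jump lands in $K$. At a marked ring where both copies are in $K$, send them to the same uniform point and keep them together afterwards.

Marked rings have rate $c_1a^{-\alpha}$. If the copies have not met by time $t$, then either no marked ring occurred, or some marked ring found a copy outside $K$. Bounding the second event by the expected number of such rings, we get

$$
\mathrm{TV}(P_t(y,\cdot),\mu^n_u)\le e^{-c_1t/a^\alpha}+Ca^{-\alpha}(a+ta^{1-\alpha}).
$$

With $t_*=\lceil c_1^{-1}a^\alpha\ln a\rceil$, this becomes

$$
\mathrm{TV}(P_{t_*}(y,\cdot),\mu^n_u)\le Ca^{1-\alpha}\ln a\qquad(y\in K). \tag{15}
$$

**Step 4: each stage amplifies the previous one.** We claim that there is a constant $C_0$ such that, for $n<d$ and either choice of sign,

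$$
\pm u\ge4C_0a_1^{1-\alpha}\ \Longrightarrow\ \pm F_1(u)\ge\tfrac12, \tag{16}
$$

$$
\pm\big(F_n(u)-o_{n+1}\big)\ge4C_0\zeta_{n+1}\ \Longrightarrow\ \pm F_{n+1}(u)\ge\tfrac12. \tag{17}
$$

We begin with (17). Write $a=a_n$ and $a'=a_{n+1}$, and drop the index $n+1$ from $g,\zeta,o,I,\Phi,\Psi$. Note that $t_*\le C(a')^\alpha\zeta^2$. Let $(h(t))_{t\ge0}$ be system $n+1$ in its stationary regime, and put $\bar f=f_n-F_n(u)$.

The first $n$ coordinates follow system $n$ with an extra adapted force of norm at most $C/a'$. We apply Lemma 3.3 conditionally on $h(0)$, followed by Pinsker's inequality. Together with (14), (15) and (11), this gives

$$
\mathbb E\big|\mathbb E[\bar f(h(t_*))\mid h(0)]\big|\le C\Big(\frac{\sqrt{t_*}}{a'}+a^{1-\alpha}\ln a\Big)\le C\zeta . \tag{18}
$$

Next we show that $\Phi$ moves little during the time $t_*$. By (13), $\mathrm{sg}(8\Phi/a')\Psi=|\Psi|$. Lemma 3.2 with $w(t)=\mathrm{sg}(8t/a')$ and (12) give $\mathbb E|\Psi|\le2g+C(a')^{1-\alpha}\le Cg$. Hence $\mathbb E|\mathcal L\Phi|\le Cg$. By (7) and (11),

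$$
\frac{\mathbb E|\Phi(h(t_*))-\Phi(h(0))|}{a'}\le C\,\frac{gt_*+t_*^{1/\alpha}}{a'}\le C(\zeta+\zeta^{2/\alpha})\le C\zeta . \tag{19}
$$

Now take $w(t)=\varphi(3t/a')$. Evaluate $\mathbb E[w(\Phi)\bar f]$ at time $t_*$, and replace $w(\Phi(h(t_*)))$ by $w(\Phi(h(0)))$. The error is controlled by (19), and the remaining term by (18). Thus

$$
\big|\mathbb E[w(\Phi)\bar f]\big|\le C\zeta .
$$

Where $w(\Phi)\ne0$ we have $h_{n+1}\le a'$, and so $\Psi\le0$. Lemma 3.2 and (12) therefore give

$$
\mathbb E[w(\Phi)I]\le C(a')^{1-\alpha}=Cg\zeta.
$$

Since $I=g(\bar f+F_n(u)-o)$, we conclude that

$$
\big(F_n(u)-o\big)\,\mathbb Ew(\Phi)\le C_0\zeta .
$$

If $F_n(u)-o\ge4C_0\zeta$, then $\mathbb P(\Phi\le a'/3)\le\frac14$. With probability at least $\frac34$, we thus have $h_{n+1}\ge a'/4$ and $f_{n+1}=1$. Hence $F_{n+1}(u)\ge\frac12$. Using $w(-t)$ in place of $w(t)$ gives the other sign, which proves (17).

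In system $1$ the input is the constant $u$. The same test function, at scale $a_1$, directly gives $u\,\mathbb Ew(\Phi_1)\le C_0a_1^{1-\alpha}$, and (16) follows in the same way.

**Step 5: choosing the offsets.** We construct nested intervals $[u_n^-,u_n^+]$ with

$$
F_n(u_n^+)-F_n(u_n^-)\ge1.
$$

By (16), we can take $u_1^\pm=\pm4C_0a_1^{1-\alpha}$. Given the $n$-th interval, cut it into $\lfloor1/(8C_0\zeta_{n+1})\rfloor$ equal pieces. Across one of them, $F_n$ increases by at least $8C_0\zeta_{n+1}$. Take this piece as the next interval, and let $o_{n+1}$ be the average of $F_n$ at its two endpoints. Then (17) completes the induction.

The final width $\varpi=u_d^+-u_d^-$ satisfies

$$
\varpi\le Ca_1^{1-\alpha}\zeta_2\cdots\zeta_d\le Ca_1^{1-\alpha/2}a_d^{-\alpha/2}(\ln a_d)^{(d-1)/2}\le\frac{C}{\Lambda_d(\lambda)}, \tag{20}
$$

since $a_1=a_d^{\vartheta^{d-1}}$. In particular, $\varpi\to0$ as $\lambda\to0$.

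**Step 6: deriving the learning problem.** Let $V_\pm=V^d_{u_d^\pm}$. The parameter $u$ enters only the first summand, and it does so smoothly. Hence $V_+-V_-$, its gradient and its Hessian are bounded in norm by $C_1\varpi$. Put $\theta_0=32C_1\varpi\le\frac12$ and $\mathcal Z=[-1,1]$, and define

$$
G=\frac{V_+-V_-}{2\theta_0}-\frac{f_d}8,\qquad
\ell(h,z)=\frac12+\frac{V_+(h)+V_-(h)}2+z\,G(h).
$$

The first term of $G$, its gradient and its Hessian are bounded by $\frac1{64}$. The first two derivatives of $f_d$ are $O(\lambda)$. Thus $\ell$ is admissible.

We have $\hat R_{\mathcal S}=\ell(\cdot,\bar z)$, where $\bar z$ is the sample mean. Let $\rho^\theta$ be the invariant law for the potential $\ell(\cdot,\theta)$. Since $\ell(\cdot,\pm\theta_0)=\frac12+V_\pm\mp\theta_0f_d/8$, Theorem 4.2 gives

$$
\mathrm{TV}(\rho^{\pm\theta_0},\rho_{V_\pm})\le C\lambda^{1-\alpha/2}=o(1).
$$

By Step 5,

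$$
\rho^{\theta_0}(f_d)-\rho^{-\theta_0}(f_d)\ge1-o(1). \tag{21}
$$

*First claim.* Let $H(\theta)=-\rho^\theta(G)$. By (21),

$$
H(\theta_0)-H(-\theta_0)\ge\tfrac18-\tfrac2{64}-o(1)\ge\tfrac1{16}.
$$

By Theorem 4.2, $H$ is $C\lambda^{-\alpha/2}$-Lipschitz. Let $\mathcal D_\theta$ be the law on $\{-1,1\}$ with mean $\theta$, and put $H_m(\theta)=\mathbb E_{\mathcal S\sim\mathcal D_\theta^m}H(\bar z)$. Since $\mathbb E|\bar z-\theta|\le m^{-1/2}$, we have $|H_m-H|\le\frac1{64}$ whenever $m\ge C\lambda^{-\alpha}$. Then $H_m(\theta_0)-H_m(-\theta_0)\ge\frac1{32}$. The mean value theorem provides $|\theta|\le\theta_0$ with $H_m'(\theta)\ge1/(64\theta_0)$.

Under $\mathcal D_\theta$, we have $R_{\mathcal D}-\hat R_{\mathcal S}=(\theta-\bar z)G$. Differentiating the product measure in $\theta$, as in fingerprinting arguments (Dwork et al., 2015), gives

$$
\mathrm{gen}=\mathbb E\big[(\bar z-\theta)H(\bar z)\big]=\frac{1-\theta^2}{m}H_m'(\theta)\ge\frac{c}{m\varpi}.
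$$

Together with (20), this proves the first claim.

*Second claim.* By (21), $\mathrm{TV}(\rho^{\theta_0},\rho^{-\theta_0})\ge\frac13$. Start from the sample whose entries all equal $-\theta_0$. Its mean can be raised to $\theta_0$ by changing at most $\lceil2m\theta_0\rceil$ entries, one at a time. One of these changes moves the invariant law by at least $1/(3\lceil2m\theta_0\rceil)$ in total variation. Applying (20) concludes the proof. ∎

### B.7 Proof of Corollary 5.1

**Step 1: the upper bound.** Apply Lemma 3.3 with $b(h)=-\lambda h$, $M=-\lambda$, $\gamma_t=-\nabla\hat R_{\mathcal S}(Y_t)$ and $\eta=p=1$. The substitution $y=e^{-\alpha\lambda s}$ turns $J(\infty)$ into a beta integral:

$$
J(\infty)=(\alpha\lambda)^{1/\alpha-1}\frac{\pi}{\sin(\pi/\alpha)}\le\frac{\pi\,\alpha^{1/\alpha}}{2(\alpha-1)}\lambda^{1/\alpha-1}.
$$

By joint convexity, the KL divergence between the unconditional laws is at most $\mathbb E\mathcal K_t$. Let $t\to\infty$, using (9) and lower semicontinuity. Since $\mathbb ET_1^{-1}\le2$, $\alpha^{2/\alpha}\le2$ and $\pi^2/4\le3$, we obtain $\mathrm{KL}(\rho_{\mathcal S}\|\pi_\alpha)\le K_\lambda$.

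For $m\ge8$ and a data-free prior $\pi_\alpha$, the PAC-Bayes inequality of Maurer (2004) gives, with probability at least $1-\delta$ and for all $\rho$,

$$
2m\big(\mathbb E_{h\sim\rho}|R_{\mathcal D}(h)-\hat R_{\mathcal S}(h)|\big)^2\le\mathrm{KL}(\rho\|\pi_\alpha)+\ln(2\sqrt m/\delta).
$$

Taking $\rho=\rho_{\mathcal S}$ proves the generalisation bound.

**Step 2: the lower bound.** Apply Lemma 3.1 with $\varepsilon=\frac12$, and take $\ell(h,z)=\frac12+\psi(h_1;0,v_0)$. The argument for (8) shows that $\rho_{\mathcal S}(h_1\ge c/\lambda)\ge\frac34$ for small $\lambda$.

The vector $h'=(h_2,\dots,h_d)$ has the same law under $\rho_{\mathcal S}$ and $\pi_\alpha$. Under $\pi_\alpha$, we can write $h=\sqrt\tau\,Z$, where $Z$ is standard Gaussian and $\tau=2\sigma^2(\alpha\lambda)^{-2/\alpha}T_1$ is independent of $Z$. Hence there is $A$, independent of $d$ and $\lambda$, such that

$$
E=\big\{h_1\ge c/\lambda,\ \ \|h'\|^2\le A(d-1)\lambda^{-2/\alpha}\big\}
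$$

satisfies $\rho_{\mathcal S}(E)\ge\frac12$.

To bound $\pi_\alpha(E)$, distinguish two cases. If $\tau\ge4A\lambda^{-2/\alpha}$, then $E$ requires $\sum_{j\ge2}Z_j^2\le(d-1)/4$. Otherwise, it requires $Z_1\ge c\lambda^{1/\alpha-1}$. Gaussian tail bounds give

$$
\pi_\alpha(E)\le e^{-c(d-1)}+e^{-c\lambda^{2/\alpha-2}}.
$$

The inequality $\mathrm{KL}(\rho_{\mathcal S}\|\pi_\alpha)\ge\rho_{\mathcal S}(E)\ln(1/\pi_\alpha(E))-\ln2$ concludes the proof. ∎
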